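\documentclass[11pt]{article}
\usepackage{bm,amsmath,amsthm,amssymb,fullpage}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bs}{{\bm s}}
\newcommand{\bo}{{\bm o}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Ko}{K^{\circ}}

\title{Improved Approximation and Hardness for $k$-Submodular Function Maximization with Three or Four Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal approximation ratio for maximizing a nonnegative $k$-submodular function with polynomially many value queries is known to be $1/2$ for $k=2$ and $k/(2k-1)$ for $k\geq 5$. For $k=3$ and $k=4$, the best known ratio is $\alpha=(\sqrt{17}-3)/2=0.56155\ldots$, and the best known hardness bounds are $3/5$ and $4/7$. We improve both sides in both cases. We give a polynomial-time algorithm whose ratio exceeds $\alpha$ by an absolute constant, namely $10^{-15}$, and we prove that a $0.5644$-approximation needs exponentially many queries. Thus neither $\alpha$ nor $k/(2k-1)$ is the optimal ratio for three or four labels, and the optimal ratio is now known to within $0.003$ for every $k$.
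\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements and let $[k]=\{1,\dots,k\}$. We regard $\bx\in\{0,1,\dots,k\}^V$ as an assignment of labels to elements, where $\bx(e)=0$ means that $e$ has no label. Two operations on assignments are defined coordinatewise. The meet $i\sqcap j$ equals $i$ if $i=j$, and $0$ otherwise. The join $i\sqcup j$ equals $0$ if $i$ and $j$ are distinct and nonzero, and $\max\{i,j\}$ otherwise. Following Huber and Kolmogorov~\cite{hk}, we say that $f:\{0,1,\dots,k\}^V\to\bbR$ is \emph{$k$-submodular} if
\[
f(\bx)+f(\by)\geq f(\bx\sqcup\by)+f(\bx\sqcap\by)
\]
for all $\bx$ and $\by$. This paper concerns the maximization of a nonnegative $k$-submodular function given by a value oracle. The function need not be monotone, and the ratio of a randomized algorithm refers to the expected value of its output.

For $k=2$ the optimal ratio is $1/2$~\cite{wz,ity}, as it is for submodular set functions~\cite{fmv,bfns}. Iwata, Tanigawa, and Yoshida~\cite{ity} obtained the ratio $1/2$ for every $k$ by a randomized greedy algorithm. For monotone functions they obtained $k/(2k-1)$, and they ruled out every constant ratio above $(k+1)/(2k)$. Oshima~\cite{oshima} raised the non-monotone ratio to $(k^2+1)/(2k^2+1)$ for $k\geq3$, and to
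\[
\alpha=\frac{\sqrt{17}-3}{2}=0.56155\ldots
\]
for $k=3$. He also proved that no choice of probabilities gives more than $\alpha$ in the one-step analysis of the greedy algorithm~\cite[Lemma~3.6]{oshima}.

Two recent papers settled the problem for $k\geq 5$. Up to an arbitrarily small loss, Aggarwal~\cite{aggarwal} achieved $k/(2k-1)$ for $k\geq5$, and $\alpha$ for $k\in\{3,4\}$. Chen~\cite{chen} proved that every constant ratio above $k/(2k-1)$ needs exponentially many queries, even for monotone functions. These results leave the interval $[\alpha,3/5]$ for $k=3$ and the interval $[\alpha,4/7]$ for $k=4$.

We show that the optimal ratio lies strictly inside each interval and close to its lower end. Theorem~\ref{thm:alg} gives a polynomial-time $(\alpha+10^{-15})$-approximation algorithm, and Theorem~\ref{thm:hard} shows that a $0.5644$-approximation needs $2^{\Omega(n)}$ queries.
\begin{center}
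\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{Approximation ratio} & \multicolumn{2}{c}{Hardness}\\
 & previous & this paper & this paper & previous\\ \hline
$k=3$ & $\alpha$ \cite{oshima} & $\alpha+10^{-15}$ & $0.5644$ & $0.6$ \cite{chen}\\
$k=4$ & $\alpha-\varepsilon$ \cite{aggarwal} & $\alpha+10^{-15}$ & $0.5644$ & $0.5714\ldots$ \cite{chen}
\end{tabular}
\end{center}
The algorithmic gain is numerically tiny, and we have not optimized it. It shows that the barrier found by Oshima is not a barrier for the problem itself. By the hardness result, no polynomial-query algorithm can gain as much as $0.003$. The hardness result also shows that, among $k\geq2$, non-monotone functions are harder to approximate than monotone ones exactly when $k\leq4$. We do not determine the exact ratio for $k=3$ or $k=4$.

Both proofs work with marginal gains. If $\bx(e)=0$, let $\Delta_{e,i}f(\bx)$ be the change in $f$ when $e$ receives label $i$. Write $\bx\preceq\by$ if $\by$ arises from $\bx$ by labeling some unlabeled elements.

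\begin{theorem}[Ward and \v{Z}ivn\'y~\cite{wz}]\label{thm:char}
For $k\geq2$, the $k$-submodular functions are exactly those that are both
\begin{itemize}
\item \emph{orthant submodular}: $\Delta_{e,i}f(\bx)\geq\Delta_{e,i}f(\by)$ whenever $\bx\preceq\by$ and $\by(e)=0$, and
\item \emph{pairwise monotone}: $\Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\geq0$ whenever $i\neq j$ and $\bx(e)=0$.
\end{itemize}
\end{theorem}

The analyses in \cite{wz,ity,oshima} apply these properties along one chain of solutions, on which an optimum is gradually overwritten by the output. In Oshima's extremal example, the optimal label is one of two labels that look alike. The wrong one has a negative marginal gain, which is allowed because a third label has a positive one. We first prove that every other situation leaves a definite amount of slack. In the extremal situation the problem reduces to a function of three variables. For such a function we compare marginal gains over a two-dimensional family of solutions, and this gives a ratio above $\alpha$. Our hard instance is a function of the same three variables.

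To turn these inequalities into an algorithm, we use the upper-linearization method of Pedramfar and Aggarwal~\cite{pa}, which Aggarwal~\cite{aggarwal} applied to $k$-submodular functions. To turn the hard function into a query bound, we use the hidden partition argument of Feige, Mirrokni, and Vondr\'ak~\cite{fmv} with a smoothing step modeled on that of Vondr\'ak~\cite{vondrak}.

Section~\ref{sec:alg} describes and analyzes the algorithm. Section~\ref{sec:hard}, which can be read independently, proves the hardness result.

\section{An approximation algorithm for three and four labels}\label{sec:alg}

Throughout this section $k\in\{3,4\}$, and $f$ is nonnegative and $k$-submodular. Put $c=(1+\alpha)/2=0.78077\ldots$ and $\kappa=\alpha/2$. From $\alpha^2+3\alpha=2$ we get
\[
\alpha(1+c)=1,\qquad 2c^2+c=2,\qquad 2\kappa^2+3\kappa=1,\qquad (1+\alpha)\kappa=1-\alpha.
\]
Let $\chi_1,\dots,\chi_k$ be the unit vectors of $\bbR^k$, and let $\calS$ be their convex hull. Let
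\[
\calC=\{y\in\bbR^k\mid y_i+y_j\geq0\ (i\neq j)\},
\]
and write $\Sigma(y)=\sum_iy_i$. Any two or more coordinates of a vector in $\calC$ have a nonnegative sum. Hence
\begin{equation}\label{eq:bound}
|a_i|\leq\max_jy_j\leq\Sigma(y)\qquad(a,y\in\calC,\ a\leq y,\ i\in[k]).
\end{equation}

\subsection{Framework}

Let $\calD=\{x\in\bbR_+^{V\times[k]}\mid\sum_ix_{e,i}\leq1\ (e\in V)\}$. We identify assignments with the integer points of $\calD$. For $x\in\calD$, we write $X\sim x$ for the random assignment in which each $e$ independently receives label $i$ with probability $x_{e,i}$. The \emph{multilinear extension} of $f$ is the polynomial $F(x)=\bbE_{X\sim x}[f(X)]$.

Let $y_e(X)\in\calC$ be the vector of the $k$ marginal gains of $e$ at $X$, computed after erasing the label of $e$. The partial derivatives of $F$ in the coordinates of $e$ form the vector $\nabla_eF(x)=\bbE_{X\sim x}[y_e(X)]$. By Theorem~\ref{thm:char}, this vector lies in $\calC$, and all second partial derivatives of $F$ are nonpositive on $\calD$ (see \cite{hwz} and \cite[Lemma~1]{aggarwal}). In particular, $F$ is concave along nonnegative directions.

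Put $L=\max_{e,i}\Delta_{e,i}f({\bf 0})$, so that $0\leq L\leq\max f$. By \eqref{eq:bound}, all marginal gains lie in $[-L,L]$. We assume $L>0$, since otherwise $f$ is constant. By pairwise monotonicity, $f$ has a maximizer in $[k]^V$.

The algorithm maintains a point $q\in\calS^V$, which serves as a guess at the optimal labels. Let $A$ and $B$ be quantities that depend on $q$ and on an assignment $\bo\in[k]^V$. We write $A\lesssim B$ if there is a random vector $\hat g\in\bbR^{V\times[k]}$ such that
\begin{equation}\label{eq:lin}
A\leq B+\langle\bbE[\hat g],\bo-q\rangle\qquad\text{for every }\bo\in[k]^V.
\end{equation}
We require that $\hat g$ has entries $O(L)$ and can be sampled from $q$, without knowing $\bo$, in polynomial time with $O(n)$ queries. The implied constants are absolute. Such relations can be added and multiplied by nonnegative constants. They can also be integrated against a fixed finite measure, by sampling the variable of integration.

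All our relations come from the following observation. Suppose that $x\in\calD$ and functions $\varphi_e$ with values $O(L)$ can be computed from $q$. Then
\begin{equation}\label{eq:swap}
\sum_e\bbE_{X\sim x}\bigl[\varphi_e(\bo(e),y_e(X))\bigr]\lesssim\sum_e\sum_jq_{e,j}\,\bbE_{X\sim x}\bigl[\varphi_e(j,y_e(X))\bigr],
\end{equation}
as witnessed by $\hat g_{e,j}=\varphi_e(j,y_e(X))$.

Algorithm~\ref{alg} is projected gradient ascent, and it is specified by a rule that assigns three points of $\calD$ to each $q$. We count arithmetic operations on reals and draws from fixed distributions at unit cost. This is only a convenience, because rounding all probabilities and weights to $O(\log n)$ bits changes our inequalities by an arbitrarily small multiple of $L$.

\begin{algorithm}[t]
\caption{}\label{alg}
\begin{algorithmic}
\REQUIRE A value oracle for $f$, and a number $T$ of rounds.
\ENSURE An assignment $\bs$.
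\STATE $q_{e,i}\leftarrow1/k$ for all $e\in V$ and $i\in[k]$.
\FOR{$t=1,\dots,T$}
\STATE Compute $x^0,x^1,x^2\in\calD$ from $q$, and sample $X^{t,j}\sim x^j$ for $j=0,1,2$.
\STATE Sample the vector $\hat g$ associated with $q$.
\STATE $q\leftarrow$ the Euclidean projection of $q+\hat g/(L\sqrt T)$ onto $\calS^V$.
\ENDFOR
\RETURN an assignment $\bs$ of largest value among the $X^{t,j}$.
\end{algorithmic}
\end{algorithm}

The next lemma combines the reduction of \cite{pa,aggarwal} with the regret bound of Zinkevich~\cite{zinkevich}.

\begin{lemma}\label{lem:frame}
Let $r$ be a constant, and suppose that $rf(\bo)\lesssim\max_jF(x^j)$ for every $q\in\calS^V$, with witness $\hat g$. For every fixed $\xi>0$, Algorithm~\ref{alg} with a suitable $T=O(n^2)$ satisfies $\bbE[f(\bs)]\geq(r-\xi)\max f$.
\end{lemma}
\begin{proof}
Let $\bo\in[k]^V$ be a maximizer, let $q^t$ and $\hat g^t$ be the vectors used in round $t$, and put $\tau=1/(L\sqrt T)$. Projection does not increase the distance to $\bo$, so
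\[
\|q^{t+1}-\bo\|^2\leq\|q^t-\bo\|^2-2\tau\langle\hat g^t,\bo-q^t\rangle+\tau^2\|\hat g^t\|^2.
\]
Summing gives $\sum_t\langle\hat g^t,\bo-q^t\rangle\leq O(nL\sqrt T)$. Given $q^t$, the best sample of round $t$ has expected value at least $\max_jF(x^j)$. Averaging \eqref{eq:lin} over the rounds therefore gives $\bbE[f(\bs)]\geq rf(\bo)-O(nL/\sqrt T)$. The lemma follows from $L\leq f(\bo)$.
\end{proof}

\subsection{An inequality for a single element}

In this subsection $q$ is a single distribution in $\calS$. Rename the labels so that $q_1\geq q_2\geq q_3\geq q_4$, where $q_4=0$ if $k=3$, and define
\[
\eta=q_1-q_2,\qquad\zeta=q_3+q_4,\qquad\theta(q)=\zeta+\eta/2.
\]
Thus $\theta(q)$ vanishes exactly when $q$ is uniform on two labels. From $2q_2\geq\zeta$ we get $\eta\leq1-2\zeta$, so $\zeta\leq\theta(q)\leq1/2$. Fix the constants
\[
\varepsilon=2\cdot10^{-15},\qquad\gamma=10^{-8}.
\]
Without the terms in $\varepsilon$ and $\gamma$, the following inequality is of the kind that gives the ratio $\alpha$ in \cite{aggarwal}. We need to know how much slack it has.

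\begin{lemma}\label{lem:local}
For every $q\in\calS$, a linear program of constant size yields $p\in\calS$ such that
\begin{equation}\label{eq:local}
\sum_jq_j\langle\chi_j-p,a^j\rangle\leq(c+\varepsilon)\langle p,y\rangle-\gamma\,\theta(q)\,\Sigma(y)
\end{equation}
for all $y,a^1,\dots,a^k\in\calC$ with $a^j\leq y$ $(j\in[k])$.
\end{lemma}
\begin{proof}
Put $S=1-\min\{1/100,\ \zeta/20+\eta^2/6\}$. We first allow $p$ to depend on the vectors, and we try to use as little probability mass as possible.

\begin{claim}\label{claim:mass}
For any $y,a^1,\dots,a^k$ as above, there is $p\in\bbR_+^k$ with $\Sigma(p)\leq S$ and $\sum_jq_j\langle\chi_j-p,a^j\rangle\leq c\langle p,y\rangle$.
\end{claim}
\begin{proof}
Let $h(x)=x/(c+x)$, which is increasing and concave, and write $h_i=h(q_i)$. Note that
\begin{equation}\label{eq:supply}
cp_i-q_i(1-p_i)=(c+q_i)(p_i-h_i).
\end{equation}

Suppose first that $y_l<0$ for some $l$. Then $a^j_i>0$ for all $j$ and all $i\neq l$. Take $p_l=0$ and $p_i=h_i$ for $i\neq l$. Then $\langle\chi_j-p,a^j\rangle$ is negative for $j=l$ and at most $(1-p_j)y_j$ otherwise. The inequality follows from \eqref{eq:supply}, and $\Sigma(p)\leq3h(1/3)<0.9$.

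Now suppose that $y\geq0$. Start with $p_i=h_i$, so that $\Sigma(p)\leq4h(1/4)<0.98$. Raise $p_3$ up to $p_2$, and then raise $p_2$ and $p_3$ together. Stop as soon as $\Sigma(p)=S$ or $p_1=p_2=p_3$. The entries of $p$ remain sorted. With $x_+=\max\{x,0\}$, define
\begin{align*}
d_1&=(p_2-p_3-p_4)_+,& d_2&=(p_1-p_3-p_4)_+,\\
d_3&=(p_1-p_2-p_4)_+,& d_4&=(p_1-p_2-p_3)_+.
\end{align*}
If no entry of a nonnegative vector exceeds the sum of the others, then its inner product with any $a\in\calC$ is nonnegative. Indeed, $a_i<0$ forces $a_l\geq|a_i|$ for all $l\neq i$. Applying this to $p-p_j\chi_j+d_j\chi_3$ gives
\[
\langle\chi_j-p,a^j\rangle\leq(1-p_j)y_j+d_jy_3.
\]
If $p_2$ was raised, then $d_1=0$, and the same bounds hold with $y_2$ in place of $y_3$. In view of \eqref{eq:supply}, it suffices in either case to prove $E\geq D$, where
\[
E=\sum_i(c+q_i)(p_i-h_i),\qquad D=\sum_jq_jd_j.
\]
If $p_1=p_2=p_3$, then $D=0$. So we may assume $\Sigma(p)=S$.

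\emph{Case 1: $d_1=0$.} Here $p_3+p_4\geq(S-h_1)/2$, and hence $D\leq(1-q_1)d_2\leq(1-q_1)(3h_1-S)_+/2$. Write $q_1=1/2+x$. Concavity, together with the tangent lines at $x=0$, gives
\[
h_1\leq0.391+0.476x,\qquad h_2+h_3+h_4\leq3h\Bigl(\frac{1-q_1}3\Bigr)\leq0.528-0.87x.
\]
We have $E\geq c(S-\sum_ih_i)\geq0$ and $S\geq0.99$. So either $D=0$, or
\begin{align*}
E-D&\geq0.78(0.071+0.394x)-\tfrac12(0.5-x)(0.183+1.428x)\\
&=0.00963+0.04182x+0.714x^2>0.
\end{align*}

\emph{Case 2: $d_1>0$.} Here $p_2=h_2$. Put $P=p_3+p_4=S-h_1-h_2$. Then $d_1=h_2-P$, $d_2=h_1-P$, and $d_3,d_4\leq h_1-h_2$. Also $E=cP-\zeta+q_3p_3+q_4p_4\geq(c+\zeta/2)P-\zeta$. Therefore
\begin{equation}\label{eq:case2}
E-D\geq(1+c-\zeta/2)P-\zeta-(q_1h_2+q_2h_1)-\zeta(h_1-h_2).
\end{equation}
Let $h_0=h((1-\zeta)/2)$ and $\mu=c+(1-\zeta)/2$. Direct calculation gives
\begin{gather*}
\iota:=2h_0-h_1-h_2=\frac{c\eta^2}{2\mu(\mu^2-\eta^2/4)}\geq\frac{\eta^2}6,\qquad
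h_1-h_2\leq\frac{\eta}{c+1-\zeta}\leq0.79\eta,\\
q_1h_2+q_2h_1=(1-\zeta)h_0-(c+1-\zeta)\iota\leq(1-\zeta)h_0-0.21\eta^2.
\end{gather*}
In particular, $P\geq1-2h_0-\zeta/20$. Using $2c^2+c=2$ and $\zeta\leq1/2$, we also find
\[
(1+c-\zeta/2)(1-2h_0)-\zeta-(1-\zeta)h_0=\frac{\zeta(5/2-2c-\zeta/2)}{1+2c-\zeta}\geq\frac\zeta3.
\]
Substituting into \eqref{eq:case2} yields $E-D\geq0.24\zeta+0.21\eta^2-0.79\zeta\eta$. This is nonnegative because $\zeta\eta\leq0.3\zeta+\eta^2/4$. The last inequality is clear for $\eta\leq0.3$, and otherwise $\zeta(\eta-0.3)\leq(1-\eta)(\eta-0.3)/2\leq\eta^2/4$.
\end{proof}

Fix $y,a^1,\dots,a^k$. Put $z=cy+\sum_jq_ja^j$, and let $z_i$ be a largest entry of $z$. Then $z_i\geq\Sigma(z)/k\geq c\Sigma(y)/4\geq0$. Moreover $y_i\geq\alpha z_i$, since $z\leq(1+c)y$. Claim~\ref{claim:mass} gives $\sum_jq_ja_j^j\leq Sz_i$, and hence
\[
z_i+\varepsilon y_i-\sum_jq_ja^j_j\geq\frac c4(\alpha\varepsilon+1-S)\Sigma(y)\geq\gamma\theta(q)\Sigma(y).
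\]
The last step uses $4\gamma/c<5.2\cdot10^{-8}$ and $\alpha\varepsilon+\eta^2/6\geq2\eta\sqrt{\alpha\varepsilon/6}\geq2.7\cdot10^{-8}\eta$.

Thus each tuple $(y,a^1,\dots,a^k)$ satisfies \eqref{eq:local} for some $p=\chi_i$. These tuples form a fixed polyhedral cone, and \eqref{eq:local} is linear in the tuple and affine in $p$. Apply the minimax theorem to the game between the $k$ labels and a finite set of generators of the cone. It gives a single $p\in\calS$ that works for all generators, and hence for all tuples. Finding this $p$ is a linear program of constant size.
\end{proof}

\subsection{An inequality for functions of three variables}

We now treat the situation $\theta(q)=0$, where Lemma~\ref{lem:local} gives no slack. Let $\calT=\{(u,v,w)\in\bbR_+^3\mid u+v+w\leq1\}$. In the application, $u$, $v$, and $w$ are the weights of the correct label, its look-alike, and the third label. Variables used as subscripts denote partial derivatives.

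\begin{lemma}\label{lem:three}
There are a constant $\rho\in[\alpha+1.5\cdot10^{-5},\,0.6]$, a point $(v^*,v^*,w^*)\in\calT$, and a finite measure $\nu$ on $\calT\cap\{u=v\}$ with the following property. Let $G$ be a polynomial with $G(0,0,0)=0$. Suppose that, on $\calT$, all its second partial derivatives are nonpositive and $G_v+G_w\geq0$. Then
\[
\rho\,G(1,0,0)\leq G(v^*,v^*,w^*)+\int(G_u-G_v)\,d\nu.
\]
\end{lemma}

The proof follows a curve $(t/2,t/2,\omega(t))$. The straight line $\omega(t)=\kappa t$ would give $\rho=\alpha$. We bend the first part of this line, using the solution of a differential equation. Put $\beta=1/10$, and for $t\in[0,1]$ put
\[
z=1-t,\qquad h=1-\beta t,\qquad r=2-t.
\]
Let $b(t)$ be the solution with $b(1)=0$ of
\begin{equation}\label{eq:ode}
2sm=z+\alpha-hb-\beta b(2r+b),\qquad\text{where }s=r+b\text{ and }m=-hb'.
\end{equation}

\begin{claim}\label{claim:ode}
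The solution exists on $[0,1]$ and satisfies $0\leq b\leq\kappa$ and $0.24\leq m\leq0.3$. The number $W=b(0)$ satisfies $0.24\leq W\leq\kappa-2.29\cdot10^{-5}$.
\end{claim}
\begin{proof}
We use $z$ as the variable, and a dot denotes $d/dz$. We have $\dot b>0$ when $b=0$, and $\dot b<1$ when $b\geq0$. So the solution stays in $[0,z]$ and exists up to $z=1$.

Let $Y=hb$. Then $\dot Y=m+\beta b$, and \eqref{eq:ode} becomes
\[
2r\dot Y+\frac{d}{dz}\Bigl(\frac{Y^2}h\Bigr)+Y=z+2\kappa.
\]
Define $D=2r+\kappa z+Y>0$, $Z=Y^2(1/h-1)\geq0$, and
\[
U=D(Y-\kappa z)+Z=2r(Y-\kappa z)+Y^2/h-\kappa^2z^2.
\]
From $r=1+z$ and $2\kappa^2+3\kappa=1$ we obtain $\dot U=Y-\kappa z=(U-Z)/D$. Since $U$ vanishes at $z=0$, this linear equation implies $U\leq0$. Consequently
\begin{equation}\label{eq:U}
\dot U=Y-\kappa z\leq-Z/D\leq0.
\end{equation}
Hence $b\leq\kappa z/h\leq\min\{\kappa,0.313z\}$. Now \eqref{eq:ode} gives
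\[
m\geq\frac{0.56+0.58z}{2+2.63z}\geq0.24.
\]
It follows that $b\geq Y\geq0.24z$, and then \eqref{eq:ode} gives $2m\leq(\alpha+0.76z)/(1+1.24z)\leq0.6$.

Finally, $D\leq4.57$ and $Z\geq(0.24z)^2(1-z)/10$, so $\int_0^1Z\,dz\geq4.8\cdot10^{-4}$. At $z=1$ we have $h=1$ and $U=D(W-\kappa)$. Integrating \eqref{eq:U} gives $\kappa-W\geq4.8\cdot10^{-4}/4.57^2\geq2.29\cdot10^{-5}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Define
\[
\rho=\frac{1+\alpha-W}{2+W}=\alpha+\frac{(1+\alpha)(\kappa-W)}{2+W}.
\]
By Claim~\ref{claim:ode}, this number lies in the stated range. After rescaling the variables, we may assume that the domain of $G$ is $(2+W)\calT$.

Let $t^*=1+1/(1+\kappa)$. Set $\omega=W-b$ on $[0,1]$ and $\omega=W+\kappa(t-1)$ on $[1,t^*]$. Put $s=2+W-t-\omega$, which agrees with \eqref{eq:ode} on $[0,1]$ and vanishes at $t^*$. For $0\leq x\leq s(t)$ define
\[
g(x,t)=G(t/2+x,\,t/2,\,\omega(t)),\qquad\Phi(t)=g(0,t),\qquad H(t)=g(s(t),t).
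\]
Then $H(0)=G(2+W,0,0)$, $\Phi(0)=0$, and $H(t^*)=\Phi(t^*)$. Our aim is to bound $\rho H(0)$ in terms of $\Phi(t^*)$.

Let $\lambda$, $\sigma$, and $\mu$ be the values of $(G_u+G_v)/2$, $(G_u-G_v)/2$, and $G_w$ at $x=0$. Let $a$ be the value of $G_w$ at $x=s$. On the surface parametrized by $(x,t)$ we have
\begin{equation}\label{eq:sheet}
\Phi'=\lambda+\omega'\mu,\qquad g_x\leq\lambda+\sigma,\qquad a\leq G_w\leq\mu,\qquad G_v=2g_t-g_x-2\omega'G_w.
\end{equation}
Since $H'=g_t(s,t)-(1+\omega')g_x(s,t)$, the inequality $G_v+G_w\geq0$ at $x=s$ reads
\begin{equation}\label{eq:face}
0\leq2H'+(1+2\omega')g_x(s,t)+(1-2\omega')a.
\end{equation}
On $[1,t^*]$ we have $\omega'=\kappa$, so \eqref{eq:sheet} and \eqref{eq:face} give $H'+c\Phi'+c\sigma\geq0$. Integrating and multiplying by $\alpha$, we get
\begin{equation}\label{eq:tail}
\alpha H(1)+(1-\alpha)\Phi(1)\leq\Phi(t^*)+(1-\alpha)\int_1^{t^*}\sigma\,dt.
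\end{equation}

On $[0,1]$ we derive a second inequality, by estimating
\[
H_1(t)=G(t/2+r,\,t/2,\,W)
\]
from both sides. For the lower bound, take $w\in[\omega,W]$ and put $x=r+W-w\in[r,s]$. The point $(t/2+x,t/2,w)$ belongs to the domain, and
\begin{align*}
G_w(t/2+r,t/2,w)&\geq G_w(t/2+x,t/2,w)\geq-G_v(t/2+x,t/2,w)\\
&\geq-G_v(t/2+x,t/2,\omega)\geq-2g_t(x,t)+g_x(x,t)+2\omega'a.
\end{align*}
Integration over $w$ gives $H_1\geq H-2\int_r^sg_t\,dx+2\omega'ba$. Let $J(t)=\int_r^sg(x,t)\,dx$. Then
\[
\int_r^sg_t\,dx=J'+(1+\omega')H-g(r,t),\qquad g(r,t)\geq H-b(\lambda+\sigma),
\]
and therefore
\begin{equation}\label{eq:H1low}
H_1\geq(1-2\omega')H-2J'-2b(\lambda+\sigma)+2\omega'ba.
\end{equation}
Note that $J(1)=0$. Concavity of $G(\cdot,0,0)$ gives $2J(0)\geq H(0)W(4+W)/(2+W)$.

For the upper bound, let $\Phi_1$, $\lambda_1$, and $\sigma_1$ be the values of $G$, $(G_u+G_v)/2$, and $(G_u-G_v)/2$ at $(t/2,t/2,W)$. Then $H_1\leq\Phi_1+r(\lambda_1+\sigma_1)$, $\Phi_1'=\lambda_1\leq\lambda$, and $\Phi_1(1)=\Phi(1)$. Integrating $\Phi_1$ by parts and using $r\geq t$, we obtain
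\begin{equation}\label{eq:H1up}
\int_0^1H_1\,dt\leq\Phi(1)+\int_0^1\bigl((r-t)\lambda+r\sigma_1\bigr)\,dt.
\end{equation}

To combine these bounds, define
\[
P=h-2m-2\beta b,\qquad\ell=1-2m-3\beta b-\beta s.
\]
Both functions are positive by Claim~\ref{claim:ode}. Since $m=h\omega'$, the definitions give
\[
P'=-2m'-\beta(1-2\omega'),\qquad\omega'P=m(1-2\omega')-2\beta\omega'b,\qquad P=\ell+\beta(r-t)+2\beta b.
\]
Differentiating \eqref{eq:ode}, and evaluating it at the two endpoints, gives
\[
sP'+m(1+2\omega')=\ell,\qquad2m(1)=\alpha,\qquad2m(0)+\frac{\beta W(4+W)}{2+W}=\rho.
\]
Now multiply \eqref{eq:face} by $m$ and integrate over $[0,1]$, treating the term $2mH'$ by parts. Add $\beta$ times the inequality that results from \eqref{eq:H1low} and \eqref{eq:H1up}. The outcome is
\begin{align*}
\rho H(0)\leq\alpha H(1)+\beta\Phi(1)+\int_0^1\Bigl(&P'H+m(1+2\omega')g_x(s,t)+\omega'Pa\\
&+\beta(r-t)\lambda+2\beta b(\lambda+\sigma)+\beta r\sigma_1\Bigr)\,dt.
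\end{align*}
By concavity in $x$, we have $g_x(s,t)\leq(H-\Phi)/s\leq\lambda+\sigma$. Hence
\[
P'H+m(1+2\omega')g_x(s,t)\leq P'\Phi+\ell\,\frac{H-\Phi}s\leq P'\Phi+\ell(\lambda+\sigma).
\]
As $a\leq\mu$, the whole integrand is at most $(P\Phi)'+(\ell+2\beta b)\sigma+\beta r\sigma_1$. Using $P(1)=1-\beta-\alpha$ and then \eqref{eq:tail}, we conclude that
\[
\rho H(0)\leq\Phi(t^*)+\int_0^1\bigl((\ell+2\beta b)\sigma+\beta r\sigma_1\bigr)\,dt+(1-\alpha)\int_1^{t^*}\sigma\,dt.
\]
The curves and weights in this inequality do not depend on $G$. Scaled back to $\calT$, they define the required point and measure.
\end{proof}

\subsection{An $(\alpha+10^{-15})$-approximation algorithm for non-monotone functions}

We now specify the three points used by Algorithm~\ref{alg}. Given $q\in\calS^V$, rename the labels of each element $e$ so that $q_{e,1}\geq\dots\geq q_{e,k}$. Let $p_e$ be the distribution that Lemma~\ref{lem:local} gives for $q_e$. With $v^*$ and $w^*$ from Lemma~\ref{lem:three}, set
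\begin{equation}\label{eq:points}
x^0_e=\tfrac1{10}p_e,\qquad x^1_e=p_e,\qquad x^2_e=\tfrac1{10}p_e+\tfrac9{10}(v^*\chi_1+v^*\chi_2+w^*\chi_3).
\end{equation}

\begin{theorem}\label{thm:alg}
Let $k\in\{3,4\}$. With the points \eqref{eq:points} and a suitable choice of $\hat g$ and $T$, Algorithm~\ref{alg} runs in polynomial time, makes $O(n^3)$ queries, and satisfies
\[
\bbE[f(\bs)]\geq\Bigl(\frac{\sqrt{17}-3}2+10^{-15}\Bigr)\max f
\]
for every nonnegative $k$-submodular function $f$.
\end{theorem}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:frame}. The vector $\hat g$ is the corresponding weighted sum of the witnesses for the three uses of \eqref{eq:swap} below. Put $M=\max_jF(x^j)$, $\bar c=c+\varepsilon$, and $\bar\alpha=1/(1+\bar c)$. For $\bo\in[k]^V$ and $\tau\in[0,1]$ define
\[
\Phi(\tau)=F(\tau p),\qquad H(\tau)=F(\tau p+(1-\tau)\bo),\qquad R(\tau)=\sum_e\theta(q_e)\,\Sigma(\nabla_eF(\tau p)).
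\]
The function $R$ is nonnegative and nonincreasing. Write $\Phi_0$, $H_0$, and $R_0$ for the values at $\tau=1/10$. We prove one bound that is useful when $R_0$ is large and another that is useful when it is small.

\emph{The point $x^1$.} Let $\varphi_e(j,y)=\max\{\langle\chi_j-p_e,a\rangle\mid a\in\calC,\ a\leq y\}$. If $y$ is a vector of marginal gains, then $|\varphi_e(j,y)|\leq2L$ by \eqref{eq:bound}. A sample from $\tau p+(1-\tau)\bo$ is obtained by taking $X\sim\tau p$ and labeling the remaining elements according to $\bo$. So orthant submodularity, \eqref{eq:swap}, and Lemma~\ref{lem:local} give
\[
-H'(\tau)\leq\sum_e\bbE_{X\sim\tau p}\bigl[\varphi_e(\bo(e),y_e(X))\bigr]\lesssim\bar c\,\Phi'(\tau)-\gamma R(\tau).
\]
We integrate this over $[0,1/10]$ and over $[0,1]$. Since $\Phi(0)\geq0$, $H(1)=\Phi(1)\leq M$, and $\int_0^1R\geq R_0/10$, we obtain
\begin{align}
f(\bo)&\lesssim H_0+\bar c\,\Phi_0,\label{eq:start}\\
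5.6\cdot10^{-10}R_0&\lesssim M-\bar\alpha f(\bo).\label{eq:first}
\end{align}

We also need the bound
\begin{equation}\label{eq:H0}
H_0\geq0.8f(\bo).
\end{equation}
To prove it, write, with $j=\bo(e)$,
\[
0.1p_e+0.9\chi_j=0.8\chi_j+0.2p_{e,j}\chi_j+0.1\sum_{i\neq j}p_{e,i}(\chi_i+\chi_j).
\]
Removing the last sum does not increase $F$, because $\nabla_eF\in\calC$. What remains is a point $0.8\bo+0.2x$ with $0\leq x\leq\bo$. Now \eqref{eq:H0} follows from $F(x)\geq0$ and concavity along $\bo-x$.

\emph{The point $x^2$.} For each $e$, let $\eta_e=q_{e,1}-q_{e,2}$, and define distributions on the labels $\{1,2\}$ by
\[
U_e(1)=\chi_1+\frac{\eta_e}{2q_{e,1}}(\chi_2-\chi_1),\qquad U_e(2)=\chi_2,\qquad U_e(j)=\frac{\chi_1+\chi_2}2\quad(j\geq3).
\]
They satisfy
\begin{equation}\label{eq:kernel}
\sum_jq_{e,j}U_e(j)=\frac{\chi_1+\chi_2}2,\qquad\sum_jq_{e,j}\|\chi_j-U_e(j)\|_1=2\theta(q_e).
\end{equation}
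For $(u,v,w)\in\calT$ define $x(u,v,w)\in\calD$ by
\[
x_e(u,v,w)=x^0_e+0.9\Bigl(u\,U_e(\bo(e))+v\bigl(\chi_1+\chi_2-U_e(\bo(e))\bigr)+w\chi_3\Bigr),
\]
and let $G(u,v,w)=F(x(u,v,w))-\Phi_0$. The three directions are nonnegative, so the second partial derivatives of $G$ are nonpositive. For each $e$, the directions of $v$ and $w$ add up to a nonnegative combination of $\chi_1+\chi_3$ and $\chi_2+\chi_3$. Hence $G_v+G_w\geq0$, and Lemma~\ref{lem:three} applies.

When $u=v$, the point $x(v,v,w)$ does not depend on $\bo$. By \eqref{eq:swap} and \eqref{eq:kernel},
\[
(G_u-G_v)(v,v,w)=0.9\sum_e\bigl\langle2U_e(\bo(e))-\chi_1-\chi_2,\ \nabla_eF(x(v,v,w))\bigr\rangle\lesssim0.
\]
Since $x(v^*,v^*,w^*)=x^2$, Lemma~\ref{lem:three} yields $\rho\,G(1,0,0)\lesssim M-\Phi_0$.

Next we compare $G(1,0,0)$ with $H_0-\Phi_0$. Every point of the segment from $x(1,0,0)$ to $x^0+0.9\bo$ dominates $x^0$. By \eqref{eq:bound}, \eqref{eq:swap}, and \eqref{eq:kernel},
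\[
H_0-\Phi_0-G(1,0,0)\leq0.9\sum_e\|\chi_{\bo(e)}-U_e(\bo(e))\|_1\,\Sigma(\nabla_eF(x^0))\lesssim1.8R_0.
\]
Put $\delta=\rho-\bar\alpha\in[1.5\cdot10^{-5},0.04]$. As $\rho\leq0.6$, the last two relations give
\[
\bar\alpha(H_0+\bar c\,\Phi_0)+\delta(H_0-\Phi_0)=\Phi_0+\rho(H_0-\Phi_0)\lesssim M+1.08R_0.
\]
Inserting \eqref{eq:start}, \eqref{eq:H0}, and $\Phi_0\leq M$, we get
\begin{equation}\label{eq:second}
\delta(0.8-\bar\alpha)f(\bo)-1.08R_0\lesssim(1+\delta)(M-\bar\alpha f(\bo)).
\end{equation}

\emph{Combining the bounds.} Add $2\cdot10^9$ times \eqref{eq:first} to \eqref{eq:second}. The coefficient of $R_0$ on the left becomes positive, so this term can be dropped. Since $\delta(0.8-\bar\alpha)\geq3.57\cdot10^{-6}$, we obtain
\[
(\bar\alpha+1.78\cdot10^{-15})f(\bo)\lesssim M.
\]
Finally, $\bar\alpha\geq\alpha-\alpha^2\varepsilon\geq\alpha-0.64\cdot10^{-15}$. Lemma~\ref{lem:frame} with $\xi=10^{-16}$ completes the proof.
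\end{proof}

\section{Inapproximability}\label{sec:hard}

The hard instances in \cite{ity,chen} are monotone, so they cannot give a bound below $k/(2k-1)$. Guided by Oshima's example, we hide the optimal label among labels $1$ and $2$ only. The other labels get a marginal gain large enough to let the wrong one of these two have a negative gain. Like the function in Chen's construction~\cite{chen}, ours is affine in the fraction of correct labels once this fraction exceeds its typical value.

\begin{theorem}\label{thm:hard}
For every $k\geq3$, any randomized $0.5644$-approximation algorithm for maximizing nonnegative $k$-submodular functions makes $2^{\Omega(n)}$ queries in the worst case.
\end{theorem}
\begin{proof}
We construct a function $G$ on $\calT=\{(u,v,w)\in\bbR_+^3\mid u+v+w\leq1\}$ that equals $1$ at $(1,0,0)$ and is small on the plane $u=v$. We then turn it into a family of $k$-submodular functions. The subscripts $t,u,v,w$ denote partial derivatives.

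For $t,w\geq0$ with $s:=1-t-w>0$, let
\[
x=s+3w,\qquad\Ko(t,w)=A\,x^{-1/6}s^{-1/3},\qquad I(w)=\int_0^{1-w}\Ko(t,w)\,dt.
\]
Taking $s$ as the variable of integration shows that $I$ is strictly decreasing. Put $w_0=2/9$, and choose the constant $A$ so that $I(w_0)=1$. Since $I(w_0)\geq\frac32A(9/13)^{1/6}(7/9)^{2/3}>A$, we have $A<1$. The derivatives are
\[
\Ko_t=\Bigl(\frac1{3s}+\frac1{6x}\Bigr)\Ko,\qquad\Ko_w=\Bigl(\frac1{3s}-\frac1{3x}\Bigr)\Ko,
\]
and $\log\Ko$ is convex in $w$. Therefore
\begin{equation}\label{eq:Ko}
0\leq\Ko_w\leq\Ko_t,\qquad\Ko_{ww}\geq0,\qquad s(2\Ko_t+\Ko_w)=\Ko,\qquad s\Ko_{ww}=4(s\Ko_t)_t.
\end{equation}
The last identity follows by applying $\partial_w-2\partial_t$ to the preceding one.

For $w<w_0$ we cap $\Ko$ so that its integral becomes $1$. The function $t\mapsto\int_0^t\Ko(\tau,w)\,d\tau+s\Ko(t,w)$ has derivative $s\Ko_t>0$. It starts at a value at most $A<1$ and tends to $I(w)>1$. So it equals $1$ at a unique point $t_c(w)\in(0,1-w)$, which depends smoothly on $w$. Put $s_c=1-w-t_c$ and $C(w)=\Ko(t_c,w)$, and define
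\[
K(t,w)=\begin{cases}\min\{\Ko(t,w),C(w)\}&\text{if }w<w_0,\\ \Ko(t,w)&\text{if }w\geq w_0.\end{cases}
\]
We call $(t,w)$ \emph{capped} if $w<w_0$ and $t>t_c(w)$. By construction, $\int_0^{1-w}K\,dt=\min\{1,I(w)\}$. Differentiating $\int_0^{t_c}\Ko\,dt+s_cC=1$ gives
\begin{equation}\label{eq:cap}
C-s_cC'=\int_0^{t_c}\Ko_w\,dt.
\end{equation}
The right side lies in $[0,C]$ by \eqref{eq:Ko}, so $0\leq C'\leq C/s_c$. Also $s_c\to0$ as $w\to w_0$, so $K=\Ko$ near every point with $w=w_0$ and $s>0$. It follows that $K$ is locally Lipschitz and nondecreasing in both variables. Derivatives of $K$, and second derivatives of $G$ below, are understood almost everywhere.

Define $B$ by $B(0)=0$ and $B'(w)=2(1-w)\Ko(0,w)-\min\{1,I(w)\}$, and let
\[
G(u,v,w)=B(w)+u+v-\int_0^{2\min\{u,v\}}(u+v-\tau)K(\tau,w)\,d\tau.
\]
The integrand is bounded by $A$, so $G$ is continuous on $\calT$. It is symmetric in $u$ and $v$, and $G(u,0,0)=u$. For $u\geq v$ write $t=2v$ and $d=u-v\in[0,s]$. Then
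\begin{equation}\label{eq:grad}
G_u=\lambda:=1-\int_0^tK\,d\tau,\qquad G_v=\lambda-2dK(t,w),\qquad G_w=B'-\int_0^t(u+v-\tau)K_w\,d\tau.
\end{equation}
Since $G_u=G_v$ at $d=0$, the function $G$ is continuously differentiable in the interior of $\calT$.

Our numerical estimates use the integrals
\begin{equation}\label{eq:series}
E(a,b)=\int_0^1\Bigl(1-\frac{7\tau}{13}\Bigr)^{-a}(1-\tau)^{b-1}\,d\tau=\frac1b\sum_{j\geq0}\frac{(a)_j}{(b+1)_j}\Bigl(\frac7{13}\Bigr)^j,
\end{equation}
where $(a)_j=a(a+1)\cdots(a+j-1)$.

\begin{claim}\label{claim:dr}
In the interior of $\calT$, each of $G_u,G_v,G_w$ is nonincreasing in each variable.
\end{claim}
\begin{proof}
By symmetry we may assume $u\geq v$. Since $K,K_t,K_w\geq0$ and $G_{vv}=-4dK_t$, everything follows from \eqref{eq:grad} except $G_{ww}\leq0$.

We first show that $B$ is concave. For $w<w_0$, direct differentiation gives
\begin{equation}\label{eq:B2}
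B''=-\frac{2(1+w)}{1+2w}\Ko(0,w)=-4(1-w)\Ko_t(0,w)<0.
\end{equation}
For $w>w_0$ we must subtract $I'=-\Ko(0,w)-\frac12\int_0^{1-w}\Ko x^{-1}dt$ from this expression. The substitution $t=(1-w)\tau$ then gives
\[
B''=\frac{\Ko(0,w)}{1+2w}\Bigl(-1+\frac{1-w}2\int_0^1\Bigl(1-\frac{1-w}{1+2w}\,\tau\Bigr)^{-7/6}(1-\tau)^{-1/3}\,d\tau\Bigr).
\]
The second factor is decreasing in $w$, and at $w_0$ it equals $-1+\frac7{18}E(\frac76,\frac23)$. Successive terms of this series have ratio below $7/13$, so
\[
E(\tfrac76,\tfrac23)\leq\tfrac32\bigl(1+0.377+0.165+\tfrac{13}6\cdot0.0767\bigr)<\tfrac{18}7.
\]
Thus $B$ is concave. Together with $\Ko_{ww}\geq0$, this gives $G_{ww}\leq0$ wherever $(t,w)$ is not capped.

Now let $(t,w)$ be capped, and put $T=u+v\in[t,1-w]$. Outside integrals, derivatives of $\Ko$ are evaluated at $(t_c,w)$. From \eqref{eq:grad} and $C'=\Ko_w+\Ko_tt_c'$ we get
\begin{gather*}
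G_{ww}=\Gamma(T)-C''\int_{t_c}^t(T-\tau)\,d\tau,\\
\text{where}\quad\Gamma(T)=B''-\int_0^{t_c}(T-\tau)\Ko_{ww}\,d\tau+(T-t_c)\Ko_t\,(t_c')^2.
\end{gather*}
The function $\Gamma$ is affine in $T$, and $\Gamma(t_c)\leq0$. Differentiating \eqref{eq:cap} shows that its slope is $s_cC''-2C'$.

If $C''\leq0$, we use $\int_{t_c}^t(T-\tau)\,d\tau\leq s_c(T-t_c)$ to get $G_{ww}\leq\Gamma(t_c)-2C'(T-t_c)\leq0$.

If $C''>0$, then $G_{ww}\leq\Gamma(T)$, so it is enough to show $\Gamma(1-w)\leq0$. By \eqref{eq:B2} and the last identity in \eqref{eq:Ko},
\[
\Gamma(1-w)=s_c\Ko_t\bigl((t_c')^2-4\bigr).
\]
The bounds $0\leq C'\leq C/s_c=2\Ko_t+\Ko_w$ and $\Ko_w\leq\Ko_t$ imply $-1\leq t_c'\leq2$, as required.
\end{proof}

\begin{claim}\label{claim:pair}
In the interior of $\calT$, the functions $G_u+G_v$, $G_u+G_w$, $G_v+G_w$, and $G_w$ are nonnegative. Moreover, $G\geq0$ on $\calT$.
\end{claim}
\begin{proof}
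Assume again that $u\geq v$. Put $\lambda_\infty(w)=1-\min\{1,I(w)\}\geq0$, so that $\lambda=\lambda_\infty+\int_t^{1-w}K\,d\tau$. As functions of $t$, $K$ is nondecreasing and $\sqrt s\,K$ is nonincreasing. The latter holds because $2sK_t\leq K$ by \eqref{eq:Ko}. Hence
\begin{equation}\label{eq:lambda}
sK\leq\lambda-\lambda_\infty\leq2sK.
\end{equation}
This gives $G_u\geq0$ and $G_u+G_v=2(\lambda-dK)\geq0$.

For fixed $(t,w)$, the expressions for $G_v$ and $G_w$ in \eqref{eq:grad} are smallest at $d=s$. Let $N(t,w)$ be their sum at $d=s$. The definition of $B$ gives $N(0,w)=\lambda_\infty(w)$, and differentiation gives
\begin{equation}\label{eq:N}
N_t=K-s(2K_t+K_w)=\begin{cases}C-sC'\geq0&\text{if $(t,w)$ is capped},\\0&\text{otherwise}.\end{cases}
\end{equation}
Thus $G_v+G_w\geq N\geq\lambda_\infty\geq0$. By \eqref{eq:lambda} we also have $G_w\geq N-\lambda+2sK\geq0$, and hence $G_u+G_w\geq0$. Finally, by continuity, $G(u,v,w)\geq G(u,v,0)\geq G(u-v,0,0)\geq0$.
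\end{proof}

\begin{claim}\label{claim:value}
We have $G(v,v,w)<0.56439$ for all $(v,v,w)\in\calT$.
\end{claim}
\begin{proof}
Since $G_u+G_v\geq0$, it suffices to bound
\[
\Psi(w)=G\Bigl(\frac{1-w}2,\frac{1-w}2,w\Bigr)=B(w)+1-w-\int_0^{1-w}sK\,dt.
\]
For $w\neq w_0$ we have
\[
\Psi'=B'-1+\int_0^{1-w}(K-sK_w)\,dt=\lim_{t\to1-w}N(t,w)-2\lambda_\infty(w).
\]
For $w<w_0$ this is nonnegative, since $\lambda_\infty=0$. For $w>w_0$ it equals $-\lambda_\infty\leq0$ by \eqref{eq:N}. So the maximum is attained at $w_0$.

Let $a_0=(13/9)^{1/6}(9/7)^{2/3}$ and $Q=\int_0^{2/9}(1-w)^{2/3}(1+2w)^{-1/6}\,dw$. The normalization $I(w_0)=1$ says that $A=a_0/E(\frac16,\frac23)$. Therefore
\[
\Psi(w_0)=\frac59+\frac{2a_0Q-\frac79E(\frac16,\frac53)}{E(\frac16,\frac23)}.
\]
From $a_0^6=9477/2401$ we get $a_0<1.25714$. The first eight terms of \eqref{eq:series} give $E(\frac16,\frac23)>1.609$ and $E(\frac16,\frac53)>0.6249$.

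The Taylor coefficients of the integrand of $Q$ satisfy $c_0=1$, $c_1=-1$, and $c_{j+1}=-c_j+\frac{2j-3}{j+1}c_{j-1}$. They begin
\[
1,\ -1,\ \tfrac12,\ -\tfrac56,\ \tfrac{29}{24},\ -\tfrac{49}{24},\ \tfrac{497}{144}.
\]
By induction they alternate in sign, and $|c_j|\leq|c_{j+1}|\leq3|c_j|$ for $j\geq2$. On $[0,2/9]$ the series is thus alternating with decreasing terms, so these seven terms bound the integrand from above. Integrating them gives $Q<0.19896$. Altogether,
\[
\Psi(w_0)<\frac59+\frac{0.500242-0.486033}{1.609}<0.56439.\qedhere
\]
\end{proof}

The next step makes the function independent of $u-v$ near the plane $u=v$, following the idea of \cite{vondrak}.

\begin{claim}\label{claim:smooth}
There are $d_0>0$ and a continuously differentiable function $\hat G$ on $\calT$ with $|\hat G-G|\leq10^{-6}$ such that the conclusions of Claims~\ref{claim:dr} and~\ref{claim:pair} hold for $\hat G$ on all of $\calT$, and
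\[
\hat G(u,v,w)=\hat G\Bigl(\frac{u+v}2,\frac{u+v}2,w\Bigr)\qquad\text{whenever }|u-v|\leq d_0.
\]
\end{claim}
\begin{proof}
Let $Z$ be a random vector with a smooth density that has compact support in $(0,1)^3$ and is symmetric in the first two coordinates. For small $\eta>0$, put $\tilde G(z)=\bbE[G((1-3\eta)z+\eta Z)]$. This function is smooth on $\calT$, is symmetric in $u$ and $v$, and inherits the conclusions of both claims. Fix $\eta$ so that $|\tilde G-G|\leq10^{-6}/2$. By smoothness and symmetry, $|\tilde G_u-\tilde G_v|\leq\Lambda|u-v|$ for some constant $\Lambda$.

For small $\xi>0$, let $\psi$ be the odd function with
\[
\psi'(d)=\min\{1,\max\{0,1+\xi\ln(|d|/\xi)\}\}.
\]
It vanishes for $|d|\leq d_0:=\xi\exp(-1/\xi)$, and it satisfies $|\psi(d)|\leq|d|$, $|\psi(d)-d|\leq\xi$, and $|\psi\psi''|\leq\xi$. With $m=u+v+w$, define
\[
\hat G(u,v,w)=\tilde G\Bigl(\frac{u+v+\psi(u-v)}2,\frac{u+v-\psi(u-v)}2,w\Bigr)+\Lambda\xi\,m(2-m).
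\]
The $u$- and $v$-derivatives of the first term are convex combinations of $\tilde G_u$ and $\tilde G_v$, and their sum is $\tilde G_u+\tilde G_v$. The second term is nonnegative and nondecreasing. So the conclusion of Claim~\ref{claim:pair} persists.

The substitution has a nonnegative Jacobian. Hence each second derivative of the first term is at most $\frac12|\tilde G_u-\tilde G_v||\psi''|\leq\Lambda\xi/2$. Each second derivative of the second term equals $-2\Lambda\xi$, so the conclusion of Claim~\ref{claim:dr} persists too. Finally, $\hat G\to\tilde G$ uniformly as $\xi\to0$.
\end{proof}

We can now define the instances. Choose $\bo\in\{1,2\}^V$ uniformly at random. For an assignment $\bx$, count the elements with $\bx(e)=\bo(e)$, those with $\bx(e)=3-\bo(e)$, and those with $\bx(e)\geq3$. Let $z=(u,v,w)$ consist of these three counts divided by $n+1$, and put $f_{\bo}(\bx)=\hat G(z)$.

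The function $f_{\bo}$ is nonnegative, and it is orthant submodular because the gradient of $\hat G$ is nonincreasing. To check pairwise monotonicity, take an unlabeled element and two distinct labels. They move $z$ along coordinate vectors $\chi$ and $\chi'$ of $\bbR^3$, which are either distinct or both in the direction of $w$. The point $z+(\chi+\chi')/(n+1)$ still lies in $\calT$. As the gradient is nonincreasing, the two marginal gains add up to at least
\[
\int_0^{1/(n+1)}\bigl\langle\chi+\chi',\nabla\hat G(z+\tau(\chi+\chi'))\bigr\rangle\,d\tau\geq0.
\]
By Theorem~\ref{thm:char}, $f_{\bo}$ is $k$-submodular. Its maximum is at least $f_{\bo}(\bo)\geq n/(n+1)-10^{-6}$.

The function $\bar f(\bx)=\hat G(\frac{u+v}2,\frac{u+v}2,w)$ does not depend on $\bo$, and it is below $0.564391$ by Claim~\ref{claim:value}. For fixed $\bx$, the quantity $(n+1)(u-v)$ is a sum of at most $n$ independent uniform signs. By Hoeffding's inequality, $f_{\bo}(\bx)\neq\bar f(\bx)$ with probability at most $2\exp(-d_0^2n/2)$.

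Consider an algorithm that makes at most $\exp(d_0^2n/4)$ queries. Fix its random bits and run it on $\bar f$. This determines its queries and its output independently of $\bo$. With probability $1-o(1)$, the function $f_{\bo}$ agrees with $\bar f$ at all these assignments. In that event the algorithm behaves identically on $f_{\bo}$, and its output has value below $0.564391$. Since $\hat G$ is bounded, the expected value of the output over $\bo$ and the random bits is at most $0.564391+o(1)$. For large $n$, some $\bo$ therefore makes the ratio smaller than $0.5644$.
\end{proof}

\end{document}
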